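# A Short Proof of the Entropy Bounds for a Markov Random Subfield

Claude

*Autonomous unpublished manuscript*

Abstract— **Let X be a positively correlated Markov random field (MRF) on a graph G, and let U be a set of its sites. Reyes and Neuhoff stated that the entropy of the subfield X_U is at most that of the moment-matching MRF on the subgraph induced by U, which in turn is at most that of the MRF on this subgraph with the original potentials. We give a short, self-contained proof. We first note that deleting edges cannot increase the moments on the edges that remain. Both bounds are then instances of a single inequality, which follows from log z ≤ z − 1. The proof needs no information geometry, no monotonicity theorem for entropy, and no comparison of the two exponential parameters. A five-node Ising model shows that this comparison, on which the original argument rests, is false in general. Thus our proof also closes a gap.**

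## I. Introduction

A Markov random field (MRF) on a graph $G=(V,E)$ attaches a random variable to each node, with the edges recording which variables interact directly. The marginal distribution of the variables $X_U$ on a subset $U\subset V$ is usually not Markov with respect to the induced subgraph $G_U$, and its entropy can be hard to compute. That entropy matters in cutset coding of images, where the pixels in $U$ are encoded losslessly [1]–[4].

In this paper we give a new proof of the main theorem of Reyes and Neuhoff [1, Thm. 3.1]. The theorem compares the marginal with two *reduced MRFs*, that is, MRFs on $G_U$ built from the original edge statistics. One keeps the original exponential parameter $\theta_U$. The other keeps the original moments $\mu_U$, and has a parameter $\theta_U^*$ that is generally different. Under a positive correlation condition, the first has at least the entropy of the second, and the second has at least the entropy of the marginal.

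The argument sketched in [1] has four parts. A tangent hyperplane construction shows that entropy decreases in the exponential parameters. A theorem on orthogonal submanifolds produces $\theta_U^*$. The Maximum Entropy principle bounds the marginal entropy. Finally, an ordering of moments is converted into the component-wise ordering $\theta_U^*\succeq\theta_U$. This last step is not valid, and its conclusion can fail, as we show below. We know of no other proof of the full theorem, although we have not been able to check the text of the dissertation [3].

Our observation is that the ordering of moments is already enough. The textbook proof of the Maximum Entropy principle [5, Ch. 12] bounds an entropy by a cross entropy, which depends affinely on the moments. When the parameter is nonnegative, the same calculation applies to every distribution whose moments are *at least* those of the model. It therefore gives both bounds at once.

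The ingredients are classical. Entropy maximization under inequality constraints is a standard example of Lagrange duality [6, Ch. 5]. Monotonicity of moments goes back to Griffiths [7] and is noted in [1, Sec. II]. The existence of a moment-matching parameter is a basic fact about exponential families [8], [9]. Closest to our calculation is the later work of Reyes and Neuhoff [2], [4, Sec. 2.2], which identifies the entropy of the moment-matching reduced MRF as a minimum cross entropy. What we add is the use of cross entropy at $\theta_U$ to compare the two reduced MRFs, together with the counterexample. Every fact needed for the theorem is proved here.

Section II fixes notation, and Section III states the theorem. Section IV compares moments, and Section V completes the proof. Section VI gives the counterexample.

## II. Background

Let $G=(V,E)$ be a finite graph, and let each node $i$ have a finite alphabet $\mathcal X_i$. Each edge $e=\{i,j\}$ carries a real function $t_e(x_i,x_j)$. The MRF based on the statistic $t=(t_e)$ with exponential parameter $\theta\in\mathbb R^E$ has distribution

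$$p(x;\theta)=\exp\{\langle\theta,t(x)\rangle-\Phi(\theta)\},\qquad x\in\prod_{i\in V}\mathcal X_i,$$

where $\Phi(\theta)=\log\sum_x\exp\langle\theta,t(x)\rangle$. Logarithms are natural, and $\succeq$ denotes component-wise inequality. Differentiating these finite sums gives, for all edges $e$ and $f$,

$$\frac{\partial\Phi}{\partial\theta_e}=\mathbb E_\theta[t_e],\qquad \frac{\partial\,\mathbb E_\theta[t_e]}{\partial\theta_f}=\operatorname{cov}_\theta(t_e,t_f).\tag{1}$$

As in [1], the statistic $t$ is *minimal* if $\langle a,t(x)\rangle$ is constant in $x$ only for $a=0$. It is *positively correlated* if $\operatorname{cov}_\theta(t_e,t_f)\ge0$ for all $e,f\in E$ and all $\theta\succeq0$. This condition includes $\theta=0$, where the distribution is uniform, so finiteness of the alphabets is implicit in [1] as well.

We write $H(r)=-\mathbb E_r[\log r]$ for the entropy of a distribution $r$. For positive distributions $r$ and $q$ on the same finite set, *Gibbs' inequality* states that

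$$H(r)\le-\mathbb E_r[\log q],\tag{2}$$

with equality only if $r=q$. Indeed, since $\log z\le z-1$ with equality only at $z=1$, we have $\sum r\log(q/r)\le\sum(q-r)=0$.

## III. Setup and Statement of Main Result

Fix $\theta\succeq0$ and a nonempty $U\subset V$, and put $\mu=\mathbb E_\theta[t]$. Let $E_U$ be the set of edges with both endpoints in $U$, and let $t_U$, $\theta_U$ and $\mu_U$ be the corresponding subvectors. Denote by $p_U$ the marginal distribution of $X_U$ under $p(\cdot;\theta)$. It is positive and satisfies $\mathbb E_{p_U}[t_U]=\mu_U$.

For $\eta\in\mathbb R^{E_U}$, the reduced MRF on $G_U=(U,E_U)$ and its moment vector are

$$q_\eta(x_U)=\exp\{\langle\eta,t_U(x_U)\rangle-\Phi_U(\eta)\},\qquad m(\eta)=\mathbb E_{q_\eta}[t_U],$$

where $\Phi_U$ is the log-partition function on $G_U$. If $E_U$ is empty, the only reduced MRF is the uniform distribution.

**Theorem 3.1:** Let $t$ be minimal and positively correlated, let $\theta\succeq0$, and let $U\subset V$ be nonempty. There is a unique $\theta_U^*\in\mathbb R^{E_U}$ with $m(\theta_U^*)=\mu_U$, and

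$$H(q_{\theta_U})\ \ge\ H(q_{\theta_U^*})\ \ge\ H(p_U).$$

Each inequality is strict unless the two distributions it compares coincide.

In the notation of [1], these inequalities read

$$H(X_{G_U};\theta_U)\ge H(X_{G_U};\mu_U)\ge H(X_U;\theta).$$

All parameters in [1] are taken to be nonnegative, whereas we allow $\theta_U^*$ to have components of either sign. By uniqueness, this changes nothing when a nonnegative moment-matching parameter exists. Section VI shows that it is necessary if the middle term is always to be defined.

## IV. Monotonicity of Moments

Positive correlation enters only through the following lemma.

**Lemma 4.1:** If $t$ is positively correlated and $0\preceq\theta'\preceq\theta$, then $\mathbb E_{\theta'}[t]\preceq\mathbb E_\theta[t]$. In particular,

$$m(\theta_U)\preceq\mu_U.$$

*Proof:* By (1), all partial derivatives of $\mathbb E_\theta[t_e]$ are nonnegative on the nonnegative orthant, which gives the first claim. For the second, take $\theta'=(\theta_U,0)$. Then $p(x;\theta')$ is proportional to $\exp\langle\theta_U,t_U(x_U)\rangle$, so its marginal on $U$ is $q_{\theta_U}$. ∎

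## V. Upper Bounds: Proof of Theorem 3.1

We first check, by the standard argument, that the middle term of the theorem exists. Consider the smooth function

$$C(\eta)=-\sum_{x_U}p_U(x_U)\log q_\eta(x_U)=\Phi_U(\eta)-\langle\eta,\mu_U\rangle$$

and the closed set $K=\{\eta:C(\eta)\le C(0)\}$. Each $-\log q_\eta(x_U)$ is nonnegative and has positive weight in $C$, so it is bounded on $K$. Hence so are the differences

$$\log q_\eta(x_U)-\log q_\eta(y_U)=\langle\eta,\,t_U(x_U)-t_U(y_U)\rangle.\tag{3}$$

By minimality, the linear map from $\eta$ to this list of differences is injective. Thus $K$ is compact, and $C$ attains its minimum over $\mathbb R^{E_U}$ at some $\theta_U^*$. By (1) applied to $G_U$, we get $0=\nabla C(\theta_U^*)=m(\theta_U^*)-\mu_U$.

The rest of the theorem follows from one inequality.

**Proposition 5.1:** Let $r$ be a positive distribution for $X_U$ with $\mathbb E_r[t_U]=\mu_U$. For every $\eta\in\mathbb R^{E_U}$,

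$$H(q_\eta)-H(r)\ \ge\ \langle\eta,\ \mu_U-m(\eta)\rangle,\tag{4}$$

with equality only if $r=q_\eta$.

*Proof:* By definition, $H(q_\eta)=\Phi_U(\eta)-\langle\eta,m(\eta)\rangle$. By (2), $H(r)\le\Phi_U(\eta)-\langle\eta,\mu_U\rangle$, with equality only if $r=q_\eta$. Subtract. ∎

Take $\eta=\theta_U$ and $r=q_{\theta_U^*}$. The right side of (4) is nonnegative by Lemma 4.1 and $\theta_U\succeq0$, so

$$H(q_{\theta_U})\ge H(q_{\theta_U^*}).$$

Next take $\eta=\theta_U^*$ and $r=p_U$. The right side of (4) is zero, so

$$H(q_{\theta_U^*})\ge H(p_U).$$

In both cases, equality forces $r=q_\eta$.

For uniqueness, suppose $m(\eta)=m(\eta')=\mu_U$, labelled so that $H(q_\eta)\le H(q_{\eta'})$. Then (4) with $r=q_{\eta'}$ must be an equality. Hence $q_\eta=q_{\eta'}$, and $\eta=\eta'$ by the injectivity of the map in (3). This proves Theorem 3.1. ∎

## VI. Example

This section is not needed for the proof. It shows that the ordering $\theta_U^*\succ\theta_U$ asserted in [1, Thm. 5.2] can fail, even in its weak form $\theta_U^*\succeq\theta_U$.

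Let $V=\{1,\dots,5\}$, with edges $12,13,23,24,34,15,45$, and let $U=\{1,2,3,4\}$. Thus $G_U$ consists of two triangles sharing the edge $23$. Take $x_i\in\{-1,1\}$ and $t_{ij}=x_ix_j$. This statistic is minimal, because its components and the constant function are orthogonal under the uniform distribution. It is positively correlated by Griffiths' inequality [7], which states that $\operatorname{cov}_\theta(X_iX_j,X_kX_l)\ge0$ in any such Ising model with $\theta\succeq0$.

Set $e^{2\theta_{23}}=b>1$, and set $e^{2\theta_{ij}}=2$ on every other edge. The probability of a configuration is proportional to the product of $e^{2\theta_{ij}}$ over the edges whose endpoints agree. Summing over $x_5$ contributes a factor $5$ if $x_1=x_4$, and a factor $4$ otherwise.

Define a reduced MRF by

$$e^{2\eta_{23}}=\frac{112}{117}\,b,\qquad e^{2\eta_{ij}}=\sqrt{32/7}\quad\text{for } ij\in\{12,13,24,34\}.$$

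Both $p_U$ and $q_\eta$ are invariant under a global change of sign, so it suffices to list configurations with $x_2=+1$. Up to one normalizing constant for each distribution, the weights are as follows.

| $(x_1,x_4)$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $p_U$, $x_3=+1$ | $80b$ | $16b$ | $16b$ | $5b$ |
| $p_U$, $x_3=-1$ | $20$ | $16$ | $16$ | $20$ |
| $q_\eta$, $x_3=+1$ | $1024b/13$ | $224b/13$ | $224b/13$ | $49b/13$ |
| $q_\eta$, $x_3=-1$ | $18$ | $18$ | $18$ | $18$ |

For either distribution, summing over $x_4$ gives $(96b,21b)$ when $x_3=+1$, and $(36,36)$ when $x_3=-1$. Summing over $x_1$ gives the same values. So $p_U$ and $q_\eta$ have the same marginals on both triangles, and therefore the same moments on all of $E_U$. By uniqueness $\theta_U^*=\eta$, and

$$\theta_{23}^*=\theta_{23}-\tfrac12\log\tfrac{117}{112}<\theta_{23}.$$

With $b=2$, the ordering fails for a homogeneous ferromagnetic Ising model. With $1<b<117/112$, every original parameter is positive but $\theta_{23}^*<0$. In that case no reduced MRF with nonnegative parameters has moments $\mu_U$.

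## VII. Discussion

We have derived both entropy bounds of [1] from Gibbs' inequality and the fact that deleting edges cannot increase moments. The example shows why it helps to compare moments only: the moments of the two reduced MRFs are ordered, while their exponential parameters need not be.

The outer bound $H(q_{\theta_U})\ge H(p_U)$ is shorter still. It follows from Lemma 4.1 and (4) with $\eta=\theta_U$ and $r=p_U$, and requires neither minimality nor $\theta_U^*$. The monotonicity of entropy that serves as an input in [1] is also a special case. For $0\preceq\theta'\preceq\theta$, taking $U=V$, $\eta=\theta'$ and $r=p(\cdot;\theta)$ gives $H(p(\cdot;\theta'))\ge H(p(\cdot;\theta))$.
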